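\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sn}{\mathfrak S_n}

\title{Fair Division Under Cardinality Constraints:\\Beyond Two Agents and Two Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fair division among $n$ agents whose bundles must be independent in a common matroid and whose valuations need not be additive, monotone, or normalized. We assume that a complete feasible allocation exists. For partition matroids (cardinality constraints), and more generally transversal matroids, we prove two results about arbitrary valuations. First, for every $n$, \emph{identical} valuations admit a complete feasible allocation in which envy vanishes after removing at most one item from each of the two compared bundles (EF[1,1]). For monotone valuations this is EF1. Second, if $n$ is a \emph{prime power}, heterogeneous valuations admit a complete feasible EF[2,2] allocation, which becomes EF[1,1] after at most $n-1$ items are discarded. For heterogeneous \emph{Boolean} valuations we obtain EF1 for every $n$, under every matroid whose basis pairs can be reversed by symmetric exchanges. This includes all strongly base-orderable, split, and regular matroids.
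\end{abstract}

\section{Introduction}

Indivisible items are often allocated subject to quotas: a nurse works at most one shift per day, and a student takes only so many courses in each department. In the standard model the items are grouped into categories, each with a cap on what one agent may receive. The feasible bundles are then the independent sets of a partition matroid. Preferences in such applications are seldom additive, since the worth of a shift or a course depends on the rest of the schedule.

Either difficulty can be handled on its own. Allocations that are envy-free up to one item (EF1) exist for monotone valuations without constraints~\cite{lipton}, and for additive goods with category constraints~\cite{biswas}. The two arguments do not combine. The first gives the next item to an unenvied agent, who may have no room for it. The second treats the categories separately, which requires additivity.

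Two recent papers address both difficulties in special cases. Shah and Verma~\cite{shah} characterize the matroids that guarantee EF1 to two agents with Boolean valuations, show that partition matroids are among them, and ask what happens with more agents. Cookson, de Raaij, Dupr\'e la Tour, and Shah~\cite{balanced} treat many agents and arbitrary valuations, but a single category. They find a fair lottery in which each agent has one vacant slot, and spend that slot on rounding the lottery. With several categories, the item needed for rounding may not fit the slot.

Our starting point is the mechanism behind the two-agent theorem of~\cite{shah}. A bundle that stays above a threshold after every deletion cannot be one exchange away from a bundle that stays below it. We observe that this leaves room to concede one item. If an agent's lottery contains bundles of both kinds, someone else may dictate one of her items, and she can still choose the others so as to reach the threshold. We therefore construct lotteries that can be resolved one agent at a time, each agent having at most one item dictated by her predecessors. There are enough such lotteries to support a theorem of Borsuk--Ulam type.

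\subsection*{Our contributions}

Every result assumes that some complete feasible allocation exists. An allocation is EF[$k,k$] if envy vanishes after removing at most $k$ items from each of the two compared bundles. For monotone goods, and for monotone chores, this is the usual EF$k$.

\medskip\noindent\textbf{Identical valuations} (Section~\ref{sec:identical}). Under every transversal matroid, and so under every partition matroid, any number of agents with a common arbitrary valuation have a complete feasible EF[1,1] allocation (Theorem~\ref{thm:identical}). For monotone valuations this is EF1, while for nonmonotone valuations EF1 can fail. The case of one category is Theorem~2 of~\cite{balanced}.

\medskip\noindent\textbf{Heterogeneous valuations} (Section~\ref{sec:hetero}). Under the same constraints, a prime-power number of agents with arbitrary valuations have a complete feasible EF[2,2] allocation. The guarantee improves to EF[1,1] if $n-1$ items may be discarded, or if each bundle may exceed the constraint by one item (Theorem~\ref{thm:hetero}).

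\medskip\noindent\textbf{Boolean valuations} (Section~\ref{sec:boolean}). For heterogeneous two-level preferences, a condition on pairs of bases suffices for every number of agents. If symmetric exchanges can turn each pair $(B,B')$ into $(B',B)$, then a complete feasible EF1 allocation exists (Theorem~\ref{thm:boolean}). Hence all the matroid classes for which~\cite{shah} proves a two-agent guarantee have it for every $n$.

\section{Related work}

\paragraph{Additive valuations.}
Biswas and Barman~\cite{biswas} prove EF1 for additive goods under partition matroids. Cookson and Shah~\cite{cookson} extend this to transversal matroids, using a reduction from~\cite{bsy}, and to laminar matroids with three agents. For identical additive goods, EF1 exists under every matroid~\cite{blrt}; see also~\cite{equitable}. Shoshan, Hazon, and Segal-Halevi~\cite{shoshan} introduced EF[1,1] because category constraints rule out EF1 for mixtures of goods and chores.

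\paragraph{Nonadditive valuations.}
Table~\ref{tab} compares our results with the closest ones. Balanced EF1 for two agents with monotone valuations goes back to~\cite{ksv}, and approximately equitable constrained partitions for Lipschitz set functions are studied in~\cite{lipschitz}. We know of no earlier EF1 or EF2 guarantee for complete feasible allocations that covers general monotone valuations, several categories, and an unbounded number of agents.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Valuations & Agents & Constraint & Guarantee & Source\\
\midrule
Identical, arbitrary & any & balanced sizes & EF[1,1] & \cite{balanced}\\
Identical, arbitrary & any & transversal matroid & EF[1,1] & Theorem~\ref{thm:identical}\\
Arbitrary & prime power & balanced sizes & EF[1,1] & \cite{balanced}\\
Arbitrary & prime power & transversal matroid & EF[2,2] & Theorem~\ref{thm:hetero}\\
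Boolean & two & self-complementary component & EF1 & \cite{shah}\\
Boolean & any & reversible matroid & EF1 & Theorem~\ref{thm:boolean}\\
\bottomrule
\end{tabular}
\caption{Complete feasible allocations for nonadditive valuations.}\label{tab}
\end{table}

\paragraph{Techniques.}
Our topological input is a theorem of Blagojevi\'c and Ziegler~\cite{bz}. The passage from primes to all $n$ is a finite version of the recursion of Akopyan, Avvakumov, and Karasev~\cite{aak}, which is also used in~\cite{balanced}. Withholding one item per agent, and merging two nearby bundles as in Theorem~\ref{thm:hetero}(b), are devices found in~\cite{balanced}. Matching agents through a doubly stochastic matrix is Gale's argument~\cite{gale}. The main new ingredients are the lotteries of Section~\ref{sec:lotteries} and their rounding.

\section{Preliminaries}

There are agents $N=[n]=\{1,\dots,n\}$, with $n\ge2$, and a finite set $M$ of items. Agent $i$ has an arbitrary valuation $v_i:2^M\to\R$. An allocation is a tuple $(A_1,\dots,A_n)$ of disjoint bundles. It is \emph{complete} if it covers $M$, and \emph{feasible} if each bundle is independent in a given matroid $\cK$. We call $\cK$ \emph{$n$-colorable} if a complete feasible allocation exists. We write $s^+=\max\{s,0\}$.

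\subsection{Fairness notions}

Let $\partial_kS$ be the family of sets obtained from $S$ by removing at most $k$ items. The \emph{lower star} of $S$ is $\partial S=\partial_1S$. Put
\[
L_i(S)=\min_{T\in\partial S}v_i(T),\qquad U_i(S)=\max_{T\in\partial S}v_i(T).
\]

\begin{definition}
An allocation is EF[$k,k$] if $\max_{T\in\partial_kA_i}v_i(T)\ge\min_{T\in\partial_kA_j}v_i(T)$ for all $i,j\in N$.
\end{definition}

Thus EF[1,1] asks that $U_i(A_i)\ge L_i(A_j)$, whereas EF1 permits only one removal in total. The two notions agree for nondecreasing valuations, for nonincreasing valuations, and for Boolean valuations~\cite[Proposition~1]{shah}. In general EF1 is unattainable: if two identical agents must each take one of two items, worth $1$ and $-1$, no single removal eliminates the envy.

Two sets $S,T$ are \emph{close} if $|S\setminus T|\le1$ and $|T\setminus S|\le1$. Both lower stars then contain $S\cap T$, so
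\begin{equation}\label{eq:close}
L_i(S)\le U_i(T)\qquad\text{whenever $S$ and $T$ are close.}
\end{equation}
A family of sets is \emph{connected} if any two members are joined by a sequence of members in which consecutive sets are close.

\subsection{Reduction to rows}\label{sec:rows}

A \emph{transversal matroid} is given by a bipartite graph between $M$ and a set of slots. A bundle is independent if it can be matched into the slots. A partition matroid with categories $M_\ell$ and capacities $\kappa_\ell$ is the case in which category $\ell$ has $\kappa_\ell$ slots of its own.

Suppose that a transversal matroid is $n$-colorable. Take a complete feasible allocation, match each bundle into the slots, and call the items matched to a common slot a \emph{row}. Each row has at most $n$ items, and every set with at most one item per row is independent. For a partition matroid we can simply cut each category into rows of $n$ items and at most one shorter row.

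Fill every row up to size $n$ with dummy items, which all valuations ignore. Add rows of dummies if necessary, so that there are $r\ge2$ rows. Deleting the dummies afterwards preserves EF[$k,k$]. In Sections~\ref{sec:lotteries}--\ref{sec:hetero} we may therefore take $M=[r]\times[n]$, where $(t,s)$ is item $s$ of row $t$.

A \emph{word} is a bundle with exactly one item from each row, and we identify it with an element of $[n]^r$. Two words are close exactly when they differ in at most one row. A \emph{split} is an ordered partition $(A_1,\dots,A_n)$ of $M$ into words. We call its indices \emph{bins}, since they are assigned to agents only later.

\section{Insertion Lotteries}\label{sec:lotteries}

An \emph{outcome} is a split together with at most one \emph{hidden} row for each bin. The \emph{visible bundle} of a bin is its word without the item in its hidden row, if there is one. A lottery is a probability distribution on outcomes. The symmetric group $\Sn$ acts on lotteries by renaming bins. Hidden rows will be needed only for heterogeneous valuations.

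\subsection{The construction}

A \emph{barred list} $\lambda=(\Lambda_1|\cdots|\Lambda_h)$ is an ordering of all bins, cut into nonempty lists. A bin $a$ with $j$ predecessors in its own list is given a coordinate $x_a\in[0,rj]$. Let $Q_\lambda$ be the product of these intervals. A point $x\in Q_\lambda$ defines a lottery in two steps.

\begin{enumerate}
\item \emph{Round and hide.} If $x_a$ is an integer, put $z_a=x_a$ and hide nothing for bin $a$. Otherwise write $x_a=k+f$ with $k$ an integer and $0<f<1$, and let $t(a)\in[r]$ be congruent to $k+1$ modulo $r$. Put $z_a=k+1$ with probability $\min\{1,(3f-1)^+\}$, and $z_a=k$ otherwise. Bin $a$ hides row $t(a)$ with probability $\min\{1,3f,3-3f\}$. All these choices are independent.
\item \emph{Insert.} For each row $t$ and each list, build a queue by inserting the bins in list order. Bin $a$ is placed behind exactly
\[
y_a^t=\lfloor(z_a+r-t)/r\rfloor
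\]
of the bins already present. Concatenate the queues of $\Lambda_1,\dots,\Lambda_h$, and give item $(t,s)$ to the bin in place $s$.
\end{enumerate}

Raising $z_a$ from $k$ to $k+1$ raises $y_a^t$ by one for $t\equiv k+1\pmod r$ and changes no other row. In particular $\sum_ty_a^t=z_a$. For two bins in one list, the construction traces a path that exchanges their items one row at a time.

Let $\cC_\lambda$ be the set of lotteries obtained from $Q_\lambda$. The members of $\cC=\bigcup_\lambda\cC_\lambda$ are the \emph{insertion lotteries}. Write $\lambda\le\lambda'$ if $\lambda'$ arises from $\lambda$ by repeatedly deleting a bar and shuffling the two lists beside it, keeping the order within each.

\begin{lemma}\label{lem:carrier}
Each $\cC_\lambda$ is contractible, $\cC_{\pi\lambda}=\pi\cC_\lambda$ for $\pi\in\Sn$, and $\cC_\lambda\subseteq\cC_{\lambda'}$ whenever $\lambda\le\lambda'$.
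\end{lemma}

\begin{proof}
The lottery depends continuously on $x\in Q_\lambda$, and we claim that it determines $x$. A split determines $y_a^t$, the number of list predecessors of $a$ that stand before $a$ in row $t$. So the lottery determines the distribution of $z_a$. If $z_a$ is not constant, this distribution determines $x_a$. If $z_a$ is constant, then bin $a$ hides a row with probability $3|x_a-z_a|$, and the hidden row determines the sign of $x_a-z_a$ because $r\ge2$. Hence $\cC_\lambda$ is homeomorphic to the box $Q_\lambda$. The second assertion is immediate.

For the third, let $\lambda'$ arise by one shuffle of $\Lambda|\Lambda'$, and take $x\in Q_\lambda$. For each $a\in\Lambda'$, increase $x_a$ by $r$ times the number of bins of $\Lambda$ that precede $a$ in the shuffle. This gives a point of $Q_{\lambda'}$ with the same rows $t(a)$ and the same probabilities. In every row, a bin of $\Lambda$ keeps its insertion number, and a bin of $\Lambda'$ additionally passes all bins of $\Lambda$ already present. By induction along the shuffle, the queue is always the current queue of $\Lambda$ followed by that of $\Lambda'$. The two lotteries are therefore equal.
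\end{proof}

\subsection{Rounding}

Fix an insertion lottery. By Lemma~\ref{lem:carrier} it arises from a single list, which we take to be $(1,\dots,n)$. Call bin $a$ \emph{loose} if $z_a$ is not constant. A loose bin has $1/3<f<2/3$, so it hides row $t(a)$ with probability one.

Let $I_a^t$ be the set of items that bin $a$ may receive in row $t$. The queue of row $t$ depends only on the loose bins $b$ with $t(b)=t$. Different rows are thus independent, and the words that bin $a$ receives with positive probability form the product
\[
\cB_a=I_a^1\times\dots\times I_a^r.
\]

\begin{lemma}[Rounding]\label{lem:round}
For each bin $a$, let $\cG_a\subseteq\cB_a$ be nonempty. If $a$ is loose, suppose that every item of $I_a^{t(a)}$ occurs in some word of $\cG_a$. Then there is a split with $A_a\in\cG_a$ for every $a$.
\end{lemma}

\begin{proof}
Fix a row $t$, and let $J_t$ be the set of loose bins $b$ with $t(b)=t$. We partition the bins into \emph{teams} with three properties:
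\begin{enumerate}
\item[(i)] the smallest member of a team, its \emph{leader}, is its only member outside $J_t$;
\item[(ii)] each team occupies the same set of places in every outcome;
\item[(iii)] the arrangement of a team on these places depends only on the values $z_b$ of its members other than the leader.
\end{enumerate}
We build the teams as the bins are inserted. A bin $a\notin J_t$ enters at a fixed place and founds a new team. A bin $a\in J_t$ has insertion number $y$ or $y+1$ for some fixed $y$, so it enters immediately before or immediately after the occupant of place $y+1$. By (ii) this place belongs to a fixed team, and $a$ joins that team. The team now owns places $y+1$ and $y+2$, and all later places shift by one. In both cases (i)--(iii) persist.

Every bin leads its team in every row, except that a loose bin $a$ does not lead in row $t(a)$. Hence each nonconstant $z_b$ affects exactly one team of one row, and the teams can be arranged independently of each other.

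Now process the bins in increasing order, letting each arrange the teams that it leads. When bin $a$ is reached, none of those teams has been arranged. If $a$ is loose, its item in row $t(a)$ has already been fixed by a smaller leader. By hypothesis some word of $\cG_a$ agrees with what has been fixed. Arrange the teams led by $a$ so that it receives this word. Later steps do not change these teams, so the final split is as required.
\end{proof}

\begin{corollary}\label{cor:visible}
Let $\cT_a$ be the family of visible bundles that bin $a$ has with positive probability. Each $\cT_a$ is connected. For every choice of $T_a\in\cT_a$, there is a split with $T_a\in\partial A_a$ for all $a$ and $T_a=A_a$ for at least one $a$.
\end{corollary}

\begin{proof}
The family $\cT_a$ is $\cB_a$, or $\cB_a$ with row $t(a)$ removed from every word, or the union of these two families. Each of these is connected. Apply Lemma~\ref{lem:round} to $\cG_a=\{w\in\cB_a:w\supseteq T_a\}$. Its hypothesis holds because a loose bin always hides row $t(a)$. The first bin of the list has $x_a=0$ and hides nothing.
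\end{proof}

\subsection{Equalizing scores}

We use the following result of Blagojevi\'c and Ziegler~\cite[Theorems~1.2 and~3.13, Example~3.16, and Section~4]{bz}. The barred lists, ordered as above, form the face poset of a finite regular cell complex $Y$ of dimension $n-1$, on which $\Sn$ acts freely by renaming. Let $\R^n_0$ be the space of vectors with coordinate sum zero. If $n$ is a prime power, the primary obstruction to an equivariant map from $Y$ to the unit sphere of $\R^n_0$ is nonzero. This obstruction is the Euler class $\operatorname{eu}(\xi)$, with twisted integer coefficients, of the vector bundle $\xi=Y\times_{\Sn}\R^n_0$ over $\bar Y=Y/\Sn$.

\begin{lemma}\label{lem:equalize}
Let $n$ be a prime power and $\Theta=[\alpha,\beta]^d$ with $\alpha<\beta$. Let $F:\cC\times\Theta\to\R^n$ and $G:\cC\times\Theta\to\R^d$ be continuous. Suppose that renaming the bins permutes the coordinates of $F$ accordingly and leaves $G$ unchanged. Suppose also that $G_i>0$ when $\theta_i=\alpha$, and $G_i<0$ when $\theta_i=\beta$. Then $F_1=\dots=F_n$ and $G=0$ at some point.
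\end{lemma}

\begin{proof}
There is an equivariant map $Y\to\cC$ that sends each cell $\lambda$ into $\cC_\lambda$. To construct it, use induction on dimension and choose one cell from each orbit. By Lemma~\ref{lem:carrier}, the boundary of the cell is already mapped into the contractible set $\cC_\lambda$, so the map extends to the cell. The free action carries it to the rest of the orbit.

Pull back $F$ and $G$ along this map, and project $F$ onto $\R^n_0$. This gives a section of $\xi\oplus\R^d$ over $\bar Y\times\Theta$. Let $\theta^*$ be the center of $\Theta$. The straight-line homotopy from this section to $(0,\theta^*-\theta)$ has no zero over the boundary of $\Theta$. The relative Euler class of the section is therefore $\pm\operatorname{eu}(\xi)\times u$, where $u$ generates $H^d(\Theta,\operatorname{bd}\Theta;\mathbb Z)$. The cross product with $u$ is an isomorphism, so this class is nonzero and the section has a zero.
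\end{proof}

\section{Identical Valuations: Any Number of Agents}\label{sec:identical}

\begin{theorem}\label{thm:identical}
Let $\cK$ be an $n$-colorable transversal matroid, and let all $n$ agents have the same valuation $v:2^M\to\R$. There is a complete feasible EF[1,1] allocation. If $v$ is monotone, the allocation is EF1.
\end{theorem}

We deduce this from a statement about signs, which is better suited to induction. A \emph{sign map} is a function $\sigma:[n]^r\to\{-1,0,1\}$ that never takes the values $1$ and $-1$ on two close words. It is \emph{solvable} if it vanishes on all words of some split. Write $\sigma\preceq\sigma'$ if $\sigma(w)\in\{0,\sigma'(w)\}$ for every $w$. A \emph{sweep} is a sequence of sign maps $\sigma_0,\dots,\sigma_m$ in which $\sigma_0\equiv1$, $\sigma_m\equiv-1$, and consecutive maps are comparable under $\preceq$.

Let $\mathsf S(n)$ be the statement that, for every $r\ge2$, every sweep on $[n]^r$ contains a solvable map.

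\subsection{Prime numbers of agents}

\begin{lemma}\label{lem:prime}
$\mathsf S(n)$ holds when $n$ is prime.
\end{lemma}

\begin{proof}
Interpolate the sweep linearly to obtain functions $\sigma_\theta$ for $\theta\in[0,m]$. At a noninteger $\theta$, the sign of $\sigma_\theta$ is the $\preceq$-larger of the two neighboring maps. So the sign of $\sigma_\theta$ always belongs to the sweep.

For a lottery $\mu\in\cC$, let $F_a(\mu,\theta)=\mathbb E_\mu[\sigma_\theta(A_a)]$ and $G=\sum_aF_a$. Lemma~\ref{lem:equalize} gives a point at which every $F_a$ is zero. Let $\sigma$ be the sign of $\sigma_\theta$ at that point, and let $\cG_a$ be the set of zeros of $\sigma$ in $\cB_a$.

Fix a bin $a$, a row $t$, and an item $g\in I_a^t$. We show that $g$ occurs in a word of $\cG_a$. Since $F_a=0$, either $\sigma$ vanishes on all of $\cB_a$, and there is nothing to prove, or $\cB_a$ contains a positive word and a negative word. Replace the item in row $t$ of these two words by $g$. Because $\sigma$ is a sign map, the resulting words have $\sigma\ge0$ and $\sigma\le0$, respectively. Both lie in the connected family $\{w\in\cB_a:g\in w\}$. A path between them cannot step from $1$ to $-1$, so this family contains a zero.

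Lemma~\ref{lem:round} now shows that $\sigma$ is solvable.
\end{proof}

\subsection{Composite numbers of agents}

\begin{lemma}\label{lem:product}
$\mathsf S(p)$ and $\mathsf S(q)$ together imply $\mathsf S(pq)$.
\end{lemma}

\begin{proof}
Label the items of each row by $[p]\times[q]$, and let $\sigma_0,\dots,\sigma_m$ be a sweep. A \emph{share} is a function $S:[r]\times[q]\to[p]$. It represents the $q$ items $(S(t,j),j)$, $j\in[q]$, in each row $t$. Shares are themselves words, with $rq$ rows of $p$ items each.

For $u\in[q]^r$, let $S\circ u$ be the word whose item in row $t$ is $(S(t,u_t),u_t)$. Then $\sigma_k^S(u)=\sigma_k(S\circ u)$ is a sign map on $[q]^r$. Call the pair $(S,k)$ \emph{good} if $\sigma_k^S$ is solvable, and \emph{bad} otherwise. All pairs at levels $k=0$ and $k=m$ are bad. Join $(S,k)$ to $(S,k+1)$, and to $(S',k)$ whenever $S$ and $S'$ differ in one coordinate.

\emph{Claim: no path of bad pairs leads from level $0$ to level $m$.} Suppose that one does, and list the maps $\sigma_k^S$ along it. A step that changes $k$ gives comparable maps. At a step from $(S,k)$ to $(S',k)$, insert the sign map $\tau$ that agrees with $\sigma_k^S$ and $\sigma_k^{S'}$ where they are equal and is zero elsewhere. It is $\preceq$-below both, so the resulting sequence is a sweep.

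We check that $\tau$ is not solvable. Let $S$ and $S'$ differ at $(t,j)$. If $u_t\ne j$, the three maps agree at $u$. If $u_t=j$, the words $S\circ u$ and $S'\circ u$ are close, so $\tau(u)=0$ forces $\sigma_k^S(u)=0$ or $\sigma_k^{S'}(u)=0$. A split has exactly one word with $u_t=j$. Hence a split that solves $\tau$ also solves $\sigma_k^S$ or $\sigma_k^{S'}$, although both pairs are bad. The sweep thus has no solvable map, contrary to $\mathsf S(q)$. This proves the claim.

Now define
\[
\Sigma_k(S)=\begin{cases}
0&\text{if $(S,k)$ is good},\\
1&\text{if a path of bad pairs joins $(S,k)$ to level $0$},\\
-1&\text{otherwise}.
\end{cases}
\]
Adjacent bad pairs receive the same sign, so each $\Sigma_k$ is a sign map on shares. We have $\Sigma_0\equiv1$, and $\Sigma_m\equiv-1$ by the claim. Suppose that $\sigma_k\preceq\sigma_{k'}$ with $|k-k'|=1$. Whenever $(S,k)$ is bad, so is the adjacent pair $(S,k')$, and therefore $\Sigma_k\preceq\Sigma_{k'}$. Thus $\Sigma_0,\dots,\Sigma_m$ is a sweep.

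By $\mathsf S(p)$, there are a level $k$ and a partition of the items into $p$ shares that are all good at level $k$. Each share divides into $q$ words on which $\sigma_k$ vanishes. Together these words solve $\sigma_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:identical}}

\begin{proof}
By Lemmas~\ref{lem:prime} and~\ref{lem:product}, $\mathsf S(n)$ holds for every $n\ge2$. We drop the agent's index from $L$ and $U$. For $\theta\in\R$, let $\sigma_\theta(w)$ be $1$ if $L(w)>\theta$, let it be $-1$ if $U(w)<\theta$, and let it be $0$ otherwise. By~\eqref{eq:close} this is a sign map.

Let $\theta$ run in increasing order through all values of $v$, with one extra number before the first, between each consecutive two, and after the last. The map at a value of $v$ is $\preceq$-below the maps on either side of it, so we obtain a sweep. Hence some $\theta$ and some split satisfy $L(A_a)\le\theta\le U(A_a)$ for all $a$. This split is EF[1,1] under every assignment of bins to agents.
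\end{proof}

Since the assignment is free, one agent may have a different, arbitrary valuation: she chooses her bundle first. We also obtain a statement about equitable partitions.

\begin{corollary}
Let $M$ be partitioned into categories $M_\ell$, and suppose that adding one item changes $v:2^M\to\R$ by at most $\gamma$ in absolute value. For every $n$ there is a partition of $M$ into $n$ parts whose values differ by at most $2\gamma$, such that each part contains $\lfloor|M_\ell|/n\rfloor$ or $\lceil|M_\ell|/n\rceil$ items of every category. If $v$ is monotone, the values differ by at most $\gamma$.
\end{corollary}

\begin{proof}
Form the rows as in Section~\ref{sec:rows}, with at most one short row per category. In the split found above, every value $v(A_a)$ is within $\gamma$ of $\theta$. For monotone $v$, these values lie on the same side of $\theta$.
\end{proof}

Both constants are optimal even for one category~\cite[Corollary~1]{balanced}. Balancing arbitrarily many categories therefore costs nothing in the worst case.

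\section{Heterogeneous Valuations: A Prime-Power Number of Agents}\label{sec:hetero}

\begin{theorem}\label{thm:hetero}
Let $n$ be a prime power, let $\cK$ be an $n$-colorable transversal matroid, and let $v_1,\dots,v_n$ be arbitrary valuations.
\begin{enumerate}
\item[(a)] There is a complete feasible EF[2,2] allocation. It can be chosen so that it becomes EF[1,1] after discarding at most one item from each of $n-1$ bundles.
\item[(b)] There is a complete EF[1,1] allocation in which every bundle becomes independent after the removal of at most one item.
\end{enumerate}
\end{theorem}

For a partition matroid, apply (b) with the capacities lowered to $\lceil|M_\ell|/n\rceil$. It follows that, for prime-power $n$, a complete feasible EF[1,1] allocation exists whenever $\kappa_\ell>\lceil|M_\ell|/n\rceil$ for every category.

Both parts follow from the next lemma. It selects two nearby bundles in each bin, one that satisfies the owner and one that nobody envies.

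\begin{lemma}\label{lem:pairs}
Let $n$ be a prime power and $u_1,\dots,u_n:2^M\to\R$. There are an insertion lottery, a bijection $i\mapsto a(i)$ from agents to bins, and close sets $T_i,T_i'\in\cT_{a(i)}$ such that $u_i(T_i)\ge u_i(T_j')$ for all $i,j$.
\end{lemma}

\begin{proof}
Only the order of the values matters, so assume that they lie in $\{0,1,\dots,K\}$. For thresholds $\theta\in[-1,K]^n$, define the \emph{excess} of a set $T$ by $e(T)=\max_k(u_k(T)-\theta_k)$. For $\mu\in\cC$, let $\mu_a$ be the distribution of the visible bundle of bin $a$. Put
\begin{align*}
\bar e_a&=\sum_T\mu_a(T)\,e(T),\\
W_{ia}&=\sum_{T,T'\text{ close}}\mu_a(T)\,\mu_a(T')\,\bigl(u_i(T)-\theta_i\bigr)^+\bigl(1-e(T')\bigr)^+,\\
Z_{ia}&=W_{ia}+\bigl(\bar e_a-\tfrac12\bigr)^+(K-\theta_i).
\end{align*}
The second sum runs over ordered pairs and includes $T=T'$. These functions are continuous in $(\mu,\theta)$, and $Z_{ia}\ge0$.

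We claim that $\sum_iZ_{ia}>0$ whenever $\bar e_a>0$. If $\bar e_a>\frac12$, some set has positive excess, so some $\theta_i$ is below $K$, and then $Z_{ia}>0$. Suppose that $0<\bar e_a\le\frac12$. The connected family $\cT_a$ then contains a path from a set with $e>0$ to a set with $e<1$. Let $T$ be the last set on this path with $e(T)>0$. Let $T'$ be its successor, or $T$ itself if it has none. Then $e(T')<1$, so $W_{ia}>0$ for an agent $i$ who attains the maximum in $e(T)$. This proves the claim.

Define $c_{ia}=2\bar e_aZ_{ia}/\sum_kZ_{ka}$ if $\bar e_a>0$, and $c_{ia}=0$ otherwise. This is continuous, by the claim and the bound $0\le c_{ia}\le2\bar e_a^{\,+}$. Set
\[
F_a=\sum_ic_{ia}=2\bar e_a^{\,+},\qquad G_i=\sum_ac_{ia}-1.
\]
If $\theta_i=K$, then $Z_{ia}=0$ for every $a$, so $G_i=-1$. If $\theta_i=-1$, every set has excess at least one. In that case all $W_{ka}$ vanish and $Z_{ia}=\max_kZ_{ka}$, so $c_{ia}\ge2/n$ for every $a$ and $G_i\ge1$.

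Lemma~\ref{lem:equalize} gives a point where $G=0$ and the $F_a$ are equal. Their sum is then $n$, so each $F_a$ equals one. Hence the matrix $(c_{ia})$ is doubly stochastic, $\bar e_a=\frac12$, and $Z_{ia}=W_{ia}$. By the Birkhoff--von Neumann theorem, some bijection has $W_{i,a(i)}>0$ for every $i$. Choose a positive term $(T_i,T_i')$ of each sum $W_{i,a(i)}$. For all $i$ and $j$,
\[
u_i(T_j')<\theta_i+1<u_i(T_i)+1.
\]
The values are integers, so $u_i(T_j')\le u_i(T_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
\emph{Part (a).} Apply Lemma~\ref{lem:pairs} with $u_i=U_i$. By~\eqref{eq:close},
\[
U_i(T_i)\ge U_i(T_j')\ge L_i(T_j)\qquad\text{for all }i,j.
\]
Corollary~\ref{cor:visible} gives a split which, indexed by the agents, has $T_i\in\partial A_i$ for all $i$ and $T_i=A_i$ for some $i$. The allocation $(T_1,\dots,T_n)$ is EF[1,1] by the display. The split is EF[2,2] because $\partial T_i\subseteq\partial_2A_i$.

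\emph{Part (b).} Apply Lemma~\ref{lem:pairs} with $u_i=v_i$, and put $A_i=T_i\cup T_i'$. By Corollary~\ref{cor:visible}, members of $\cT_a$ and $\cT_b$ are disjoint for $a\ne b$, so the $A_i$ are disjoint. Each has at least $r-1$ items. Call agent $i$ \emph{short} if $|A_i|=r-1$, in which case $A_i=T_i=T_i'$.

There are $nr-\sum_i|A_i|$ unallocated items, and this is at most the number of short agents. Give them to distinct short agents. The resulting allocation is complete, and $T_i,T_i'\in\partial A_i$ for every $i$. Therefore
\[
U_i(A_i)\ge v_i(T_i)\ge v_i(T_j')\ge L_i(A_j).
\]
Finally, $T_i$ has at most one item per row, so its real items form an independent set.
\end{proof}

\section{Boolean Valuations: Beyond Transversal Matroids}\label{sec:boolean}

A \emph{symmetric exchange} turns an ordered pair of bases $(B,B')$ into another pair of bases $(B-x+y,\,B'-y+x)$, where $x\in B\setminus B'$ and $y\in B'\setminus B$. Call a matroid \emph{reversible} if symmetric exchanges can turn every pair $(B,B')$ into $(B',B)$.

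Strongly base-orderable matroids are reversible, since the pairs of the defining bijection can be exchanged one at a time. In split matroids~\cite{split} and regular matroids~\cite{regular}, any two ordered basis pairs with the same union and intersection are joined by symmetric exchanges, so these classes are reversible too. That stronger property fails for general matroids~\cite{larson}, but Gabow's conjecture~\cite{gabow} would imply that all matroids are reversible.

\begin{theorem}\label{thm:boolean}
Let $\cK$ be an $n$-colorable reversible matroid. For all valuations $v_1,\dots,v_n:2^M\to\{0,1\}$ there is a complete feasible EF1 allocation.
\end{theorem}

\begin{lemma}\label{lem:path}
Let $X,X'$ be disjoint independent sets of a reversible matroid, and let $E=X\cup X'$. There is a sequence $X=X_0,X_1,\dots,X_m=X'$ of subsets of $E$ in which consecutive sets are close and all $X_k$ and $E\setminus X_k$ are independent.
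\end{lemma}

\begin{proof}
Extend $X$ and $X'$ to bases $B$ and $B'$, and let $(B_k,B_k')$ be a reversing sequence. The union of the pair and its intersection $I=B\cap B'$ stay constant. Put $X_k=((B_k\cap E)\setminus I)\cup(X\cap I)$. Then $X_k\subseteq B_k$ and $E\setminus X_k\subseteq B_k'$, and consecutive sets are close. This sequence leads from $X$ to $(X'\setminus I)\cup(X\cap I)$. Finish by moving the items of $E\cap I$ to the opposite side one at a time. They lie in both bases, so both sides stay independent.
\end{proof}

The proof of Theorem~\ref{thm:boolean} combines these paths with a minimal set of agents that violates Hall's condition, in the spirit of envy-free matchings~\cite{efm}.

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Call $S$ \emph{safe} for $i$ if $U_i(S)=1$, and \emph{robust} for $i$ if $L_i(S)=1$. A robust bundle is safe. An agent has no EF1 violation if her bundle is safe for her, or if no allocated bundle is robust for her.

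For a partition $P=(P_1,\dots,P_n)$ into independent sets and for $D\subseteq N$, let $\Gamma_P(D)$ be the set of indices of parts that are safe for some agent of $D$. The \emph{deficiency} of $D$ is $|D|-|\Gamma_P(D)|$, and $\delta(P)\ge0$ denotes the largest deficiency. Consider all pairs $(P,D)$ in which $D$ has deficiency $\delta(P)$. Choose one that minimizes $\delta(P)$, then $|D|$, and then the number of parts robust for some agent of $D$. Write $\delta=\delta(P)$.

Adding agents to $D$ cannot increase its deficiency. By Hall's theorem, the agents outside $D$ can therefore be matched to distinct parts outside $\Gamma_P(D)$ that are safe for them. Fix such a matching. If no part is robust for an agent of $D$, we give the remaining parts to $D$ arbitrarily and obtain an EF1 allocation.

Suppose instead that $P_a$ is robust for some agent of $D$. Then $D\ne\varnothing$, so $\delta\ge1$ by the minimality of $|D|$. There are $n-|D|+\delta$ parts outside $\Gamma_P(D)$, so one of them, say $P_b$, is unmatched.

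Apply Lemma~\ref{lem:path} to $P_a$ and $P_b$. Since $P_b$ is safe for no agent of $D$, there is a first set $X_k$ that is robust for no agent of $D$, and $k\ge1$. Its predecessor is robust for some agent of $D$, so $X_k$ is safe for that agent by~\eqref{eq:close}. Form $P'$ by replacing $P_a$ with $X_k$ and $P_b$ with $(P_a\cup P_b)\setminus X_k$. Then
\begin{equation}\label{eq:gamma}
\Gamma_P(D)\subseteq\Gamma_{P'}(D)\subseteq\Gamma_P(D)\cup\{b\}.
\end{equation}

The matched parts are unchanged and lie outside $\Gamma_{P'}(D)$. Hence intersecting a set of agents with $D$ never lowers its deficiency in $P'$, and $\delta(P')$ is attained by a subset of $D$. Every proper subset of $D$ had deficiency at most $\delta-1$ in $P$ and has lost at most the index $a$. By~\eqref{eq:gamma}, the deficiency of $D$ has not increased. Thus $\delta(P')\le\delta$.

The choice of $(P,D)$ now forces $\delta(P')=\delta$, and forces this maximum to be attained by $D$ itself. So $b\notin\Gamma_{P'}(D)$, and neither of the two new parts is robust for an agent of $D$. The pair $(P',D)$ therefore has fewer robust parts than $(P,D)$, a contradiction.
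\end{proof}

\section{Discussion}

For identical valuations, any number of categories can be respected with the same guarantee as one. For Boolean valuations, reversibility of basis pairs gives EF1 to any number of agents.

Two gaps remain for general heterogeneous valuations under transversal matroids. We do not know whether EF[1,1] can always be achieved together with completeness and exact feasibility when $n$ is a prime power. The rounding in Lemma~\ref{lem:prime} recovers a bundle at the threshold after one item is dictated, but with different valuations that bundle may suit the wrong agent. We also do not know whether the prime-power assumption can be removed. The corresponding question is open even for one category~\cite{balanced}.

Finally, Theorem~\ref{thm:boolean} gives a sufficient condition rather than a characterization. It leaves open the question of~\cite{shah} whether every $2$-colorable matroid has a self-complementary component.

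\begin{thebibliography}{99}\small
\bibitem{efm} E.~Aigner-Horev and E.~Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences} 587, 2022.
\bibitem{aak} A.~Akopyan, S.~Avvakumov, and R.~Karasev. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057.
\bibitem{equitable} H.~Akrami, S.~Liu, R.~Raj, and L.~A.~V\'egh. Matroids are equitable. arXiv:2507.12100, 2025.
\bibitem{blrt} K.~B\'erczi, S.~Liu, V.~Reis, and J.~Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.
\bibitem{regular} K.~B\'erczi, B.~M\'atrav\"olgyi, and T.~Schwarcz. Reconfiguration of basis pairs in regular matroids. \emph{Journal of Combinatorial Theory, Series B} 177:105--142, 2026.
\bibitem{split} K.~B\'erczi and T.~Schwarcz. Exchange distance of basis pairs in split matroids. \emph{SIAM Journal on Discrete Mathematics} 38(1):132--147, 2024.
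\bibitem{bsy} K.~B\'erczi, T.~Schwarcz, and Y.~Yamaguchi. List coloring of two matroids through reduction to partition matroids. \emph{SIAM Journal on Discrete Mathematics} 35(3), 2021.
\bibitem{biswas} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.
\bibitem{bz} P.~V.~M.~Blagojevi\'c and G.~M.~Ziegler. Convex equipartitions via equivariant obstruction theory. \emph{Israel Journal of Mathematics} 200:49--77, 2014. Numbering follows arXiv:1202.5504.
\bibitem{balanced} B.~Cookson, J.~de Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.
\bibitem{cookson} B.~Cookson and N.~Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121, 2026.
\bibitem{lipschitz} \emph{Equitable partitions under combinatorial constraints}. arXiv:2612.24049, 2026.
\bibitem{gabow} H.~N.~Gabow. Decomposing symmetric exchanges in matroid bases. \emph{Mathematical Programming} 10:271--276, 1976.
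\bibitem{gale} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory} 13:61--64, 1984.
\bibitem{ksv} M.~Kyropoulou, W.~Suksompong, and A.~A.~Voudouris. Almost envy-freeness in group resource allocation. \emph{Theoretical Computer Science} 841, 2020.
\bibitem{larson} M.~Larson. Counterexamples to two conjectures about matroids. arXiv:2607.02208, 2026.
\bibitem{lipton} R.~J.~Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, pages 125--131, 2004.
\bibitem{shah} N.~Shah and P.~Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.
\bibitem{shoshan} H.~Shoshan, N.~Hazon, and E.~Segal-Halevi. Efficient nearly-fair division with capacity constraints. In \emph{AAMAS}, 2023.
\end{thebibliography}

\end{document}
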